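# On the Hyperparameters That Make Stochastic Gradient Descent with Momentum Globally Convergent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models of *stochastic gradient descent with momentum* (SGD with momentum) predict linear convergence on non-convex objectives. The actual algorithm is driven by bounded, possibly low-rank sampling noise, and it can stay near a spurious local minimum forever. We show that the learning rate $s$ and the momentum coefficient $\alpha$ together decide which behavior occurs. On a generic smooth finite sum with quadratic growth and any number of spurious local minima, SGD with momentum approaches the global minimum from every initialization once $s\lesssim 1-\alpha\lesssim\sqrt s$. No noise is injected, and two samples suffice in any dimension. Under interpolation and a Polyak–Łojasiewicz inequality near the minimizers, the last iterate converges linearly at the rate $s\exp(-B(1-\alpha)/s)$. Both the threshold $\sqrt s$ and the order of the exponent are sharp. The result covers problems on which SGD without momentum fails for every constant learning rate, and it holds for both Polyak's and Nesterov's momentum.

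**Keywords:** nonconvex optimization, stochastic gradient descent with momentum, global convergence, sampling noise, controllability, Brunn–Minkowski inequality

**AMS subject classification:** 90C26, 90C15, 60J05, 93B05

## 1 Introduction

Training a model usually means minimizing a non-convex empirical risk
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d .$$
A standard method is SGD with momentum,
$$x_{k+1}=x_k+\alpha(x_k-x_{k-1})-s\nabla f_{i_k}\big(x_k+\nu\alpha(x_k-x_{k-1})\big),\qquad x_{-1}=x_0, \tag{1.1}$$
where $s>0$, $\alpha\in[0,1)$, and the indices $i_k$ are independent and uniform. Here $\nu=0$ gives Polyak's momentum, $\nu=1$ gives Nesterov's, and $\alpha=0$ gives SGD. Mini-batches are covered by letting each $f_i$ be the loss of one batch.

To explain why $\alpha$ close to one works well, Shi [Shi21] replaced (1.1) by a Langevin diffusion at a temperature of order $s/(1-\alpha)$ and obtained a linear rate of Arrhenius type. That paper asks for a corresponding bound on the iterates, valid at all times.

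The diffusion model leaves two points unexplained. Its gain in the exponent could equally be obtained by raising the learning rate. Also, Gaussian noise crosses every barrier, whereas sampling noise is bounded and spans at most $n-1$ directions. This leads to the following question.

> **Can momentum make the actual algorithm find a global minimum where SGD cannot, and how large must $\alpha$ be?**

The answer is yes. It is expressed through the *effective learning rate* and the *friction*,
$$\beta=\frac{s}{1-\alpha},\qquad \gamma=\frac{1-\alpha}{\sqrt s}.$$

| Hyperparameters | Behavior of (1.1) |
|---|---|
| $\gamma$ large, for example fixed $\alpha$ and small $s$ | never leaves a well whose slope dominates the noise |
| $\gamma$ and $\beta$ small | converges globally, at a rate of at least $s\,e^{-B/\beta}$ |

Every small $\beta$ occurs in both rows. The effect of momentum is therefore more than a rescaling of the learning rate.

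### 1.1 Continuous-time approximation

This subsection and the next are informal. Put $t=k\sqrt s$, and suppose that around time $t$ the index $i$ happens to be drawn with frequency $(1+\theta_i(t))/n$. The iterates then follow
$$\ddot x+\gamma\dot x+\nabla f(x)=\frac1n\sum_{i}\theta_i(t)\big(\nabla f(x)-\nabla f_i(x)\big).$$
The right-hand side is a bounded control. When $\gamma$ is large, the control must overcome the slope of $f$, which may be impossible. When $\gamma$ is small, it only has to overcome the friction, so a bias $\theta$ of order $\gamma$ should suffice.

### 1.2 An intuitive analysis

Keeping up a bias of order $\gamma$ for $1/(1-\alpha)$ iterations has probability about $\exp(-\gamma^2/(1-\alpha))=e^{-1/\beta}$. This suggests the rate in the table, but two obstacles remain.

First, we need a route to the global minimum that uses controls of size $O(\gamma)$, takes time $O(1/\gamma)$, and exists from every starting point. The flow $\ddot x=-\nabla f(x)$ may be integrable, chaotic or mixed. We use only that it preserves phase-space volume. A control of size $\delta$ enlarges sets at a rate of order $\delta$, while friction shrinks them at a rate of order $\gamma$.

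Second, over a time $1/\gamma$ the iterates need not stay close to any prescribed trajectory. We therefore steer a noisy copy of the algorithm by feedback. We then make the real algorithm follow the copy by resampling a small fraction of the indices.

### 1.3 Related work

Sharp rates for the Langevin diffusion are proved in [HHS11, LRS25]. Global guarantees for discrete Langevin algorithms rely on injected Gaussian noise [RRT17, GGZ22]. For small effective learning rates and large friction, momentum is known to act like a rescaled learning rate [YYS16, WMWLL24]. Gess and Kassing [GK23] prove local linear convergence of SGD with momentum under interpolation.

The closest global result is due to Wojtowytsch [Woj21], from whom we take the idea of constraining the landscape only at low and high levels. That theorem uses unbounded noise, which can jump directly to a neighborhood of the minimizers, so it does not cover sampling from a finite sum. Azizian, Iutzeler, Malick and Mertikopoulos [AIMM25] determine the exponential order of the global convergence time of SGD. They assume a nondegenerate noise covariance and finite costs for all transitions between critical components. The latter assumption can fail: Shirokoff and Zaleski [SZ24] show that SGD on a finite sum can have several absorbing sets. We prove that enough momentum makes the global minimum accessible, even with noise of rank one.

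Our tools also have precedents. Qualitative controllability of conservative systems goes back to Lobry [Lob74]; see also [Hai05]. Isoperimetry yields controllability of incompressible flows in [CNS11, BIN18] and drift-independent exit time bounds in [INRZ10]. Lemmas 4.1 and 4.2 carry that idea to controlled random maps. Bedrossian and Liss [BL21] obtain spectral gaps proportional to the damping for a class of degenerate diffusions. Cancelling errors through the linearized control problem, as in Lemma 4.3, is in the spirit of [HM06, KNS20].

### 1.4 Organization

Section 2 gives the assumptions and Section 3 the results. Section 4 proves the linear convergence, and Section 5 proves the lower bounds. Section 6 concludes. The appendices contain the proofs of genericity and of the tracking lemma.

## 2 Preliminaries

Write $f^\star=\min f$ and $F=f-f^\star$.

**Assumption 2.1.** Each $f_i\in C^3(\mathbb R^d)$ is nonnegative, with $\|\nabla^2f_i\|\le L$, and $f(x)\to\infty$ as $\|x\|\to\infty$. There are $\mu,b>0$ such that
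$$\|\nabla f(x)\|^2\ge2\mu F(x) \tag{2.1}$$
whenever $F(x)\ge b$.

**Assumption 2.2.** For some $a\in(0,b]$, inequality (2.1) also holds whenever $F(x)\le a$.

Between the levels $a$ and $b$ the landscape is arbitrary. *Interpolation* means $f^\star=0$.

Dividing the $f_i$ by $L$ and multiplying $s$ by $L$ leaves (1.1) unchanged. In the proofs of the theorems we therefore take $L=1$ and $\mu\le1$. Then $\|\nabla f_i\|^2\le2f_i$ and $\|\nabla f\|^2\le2F$. Constants $c,C$ may change from line to line and never depend on $s$, $\alpha$ or $k$.

**The excitation condition.** Some condition on the noise is necessary, since nothing escapes a local minimum when all the $f_i$ coincide. The noise covariance is
$$\Sigma(x)=\frac1n\sum_i\big(\nabla f_i(x)-\nabla f(x)\big)\big(\nabla f_i(x)-\nabla f(x)\big)^\top .$$

**Definition 2.3.** The family $(f_i)$ is *exciting* if the following holds. Let $x(t)$ be any solution of $\ddot x=-\nabla f(x)$ that does not rest at a global minimizer. Then $q\equiv0$ is the only solution of
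$$\ddot q=-\nabla^2f(x(t))\,q,\qquad \Sigma(x(t))\,q(t)=0\quad\text{for all }t\ge0 .$$

This holds if $\Sigma(x)\succ0$ wherever $F(x)>0$. Theorem 4 shows that it is generic even when $\Sigma$ has rank one. Passing to uniformly drawn mini-batches of a fixed size smaller than $n$ multiplies $\Sigma$ by a positive constant, so it preserves the condition.

**Phase space.** Put $h=\sqrt s$, so that $h=\beta\gamma$ and $1-\alpha=\gamma h$. Let $v_k=(x_k-x_{k-1})/h$ and $z_k=(x_k,v_k)$. Then $z_{k+1}=\Phi_{i_k}(z_k)$, where
$$\Phi_i(x,v)=(x+hv',\,v'),\qquad v'=\alpha v-h\nabla f_i(x+\nu\alpha hv).$$
The transition operator is $Pg=\frac1n\sum_i g\circ\Phi_i$. We use the energy and its usual modification by a cross term,
$$H=F(x)+\tfrac12\|v\|^2,\qquad V=H+\tfrac\gamma4\langle v,\nabla f(x)\rangle .$$

Suppose that $\beta\le1$ and $\gamma\le\frac12$. Then $h\le\gamma$, $s\le1-\alpha$, and
$$\tfrac34H\le V\le\tfrac54H,\qquad \|\Phi_i(z)-z\|\le Ch(1+\|z\|). \tag{2.2}$$
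The map $\Phi_i$ is the composition of three diffeomorphisms: $v\mapsto\alpha v$, then $v\mapsto v-h\nabla f_i(x+\nu hv)$, then $x\mapsto x+hv$. Its Jacobian is at least $\alpha^d(1-s)^d\ge\alpha^{2d}$. Hence
$$\int Pg\le\alpha^{-2d}\int g\qquad\text{for all Borel }g\ge0. \tag{2.3}$$

## 3 Main Results

All results hold for both $\nu=0$ and $\nu=1$.

### 3.1 Global linear convergence

We consider the hyperparameter window and the rate
$$\frac{s}{\beta_0}\le1-\alpha\le\gamma_0\sqrt s,\qquad \lambda_{s,\alpha}=s\exp\Big(-B\,\frac{1-\alpha}{s}\Big). \tag{3.1}$$

**Theorem 1.** *Let $(f_i)$ be exciting and satisfy Assumptions 2.1 and 2.2, with $f^\star=0$. There are positive constants $\beta_0,\gamma_0,B,C,c$, depending only on the $f_i$, such that throughout the window (3.1),*
$$\mathbb E f(x_k)\le Cf(x_0)\,e^{-\lambda_{s,\alpha}k}\qquad\text{for all }x_0\in\mathbb R^d\text{ and }k\ge0 .$$
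*Moreover, almost surely $x_k$ converges to a global minimizer and $f(x_k)=O(e^{-c(1-\alpha)k})$.*

Without interpolation the noise need not vanish at the minimizers, and we bound the best iterate.

**Theorem 2.** *Let $(f_i)$ be exciting and satisfy Assumption 2.1.*

*(a) For every $\epsilon>0$ there are $\beta_0,\gamma_0,B,C>0$ such that, throughout the window (3.1) and for all $x_0$ and $k$,*
$$\mathbb E\min_{j\le k}F(x_j)\le\epsilon+CF(x_0)\,e^{-\lambda_{s,\alpha}k}.$$

*(b) Under Assumption 2.2, the same bound holds with $A\beta f^\star$ in place of $\epsilon$, where $A$ and all the other constants depend only on the $f_i$.*

Both theorems follow from two propositions. The first controls the algorithm at low and high energy.

**Proposition 3.1.** *Under Assumption 2.1 with $L=1$, there is an absolute constant $C_0$ such that, for $\beta\le1$ and $\gamma\le\frac12$,*
$$PH\le H+C_0s(H+f^\star),\qquad PV\le V-\frac{1-\alpha}{8}\big(\|v\|^2+\|\nabla f\|^2\big)+C_0s(H+f^\star).$$

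The second is the main step. It carries the algorithm through the region where the landscape is arbitrary.

**Proposition 3.2.** *Let $(f_i)$ be exciting and satisfy Assumption 2.1, and let $0<\epsilon<E_0$. There are $\gamma_0,C>0$ such that, for $\beta\le1$, $\gamma\le\gamma_0$ and every $z$ with $H(z)\le E_0$,*
$$\mathbb P_z\Big(H(z_k)\le\epsilon\ \text{ for some }k\le\frac{C}{1-\alpha}\Big)\ge e^{-C/\beta}.$$

Fixing $\beta$ in Theorem 1 gives an iteration complexity.

**Corollary 3.3.** *In the setting of Theorem 1, fix $\beta\le\beta_0$ and put $\alpha=1-s/\beta$. For every $s\le(\beta\gamma_0)^2$, we have $\mathbb Ef(x_k)\le\epsilon$ once $k\ge e^{B/\beta}s^{-1}\log(Cf(x_0)/\epsilon)$.*

The dependence on $s$ and $\epsilon$ is that of gradient descent on a strongly convex function.

### 3.2 The rate and the momentum threshold

A *spurious well* is a connected component $U$ of a set $\{F<\ell\}$ such that $\min_{\overline U}F>0$ and $\nabla f\ne0$ on $\partial U$. Every nondegenerate local minimizer that is not global lies in one. The well is a *trap* if, in addition, $\langle\nabla f_i,\nabla f\rangle>0$ on $\partial U$ for all $i$. This happens whenever the noise on $\partial U$ is smaller than the gradient.

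**Theorem 3.** *Let Assumption 2.1 hold, let $U$ be a spurious well, and let $x_0\in U$.*

*(a) There is $c>0$ such that, for $\beta\le c$ and $\gamma\le c$,*
$$\mathbb P\big(x_k\in U\text{ for all }k\le s^{-1}e^{c/\beta}\big)\ge\tfrac12 .$$

*(b) If $U$ is a trap, there is $\gamma_1$ such that $1-\alpha\ge\gamma_1\sqrt s$ implies $x_k\in U$ for all $k$ and every sequence of indices.*

By (a), in the presence of a spurious well the best rate in Theorem 1 is $s\,e^{-\Theta(1/\beta)}$ as $\beta\to0$. By (b), the threshold $\sqrt s$ in (3.1) is optimal up to a constant. The next example shows that a large learning rate cannot replace momentum.

**Proposition 3.4.** *Let $d=1$, $n=2$ and $f_\pm(x)=x^2(1\pm\varepsilon+9e^{-x^2})$, with $\varepsilon>0$ small. The hypotheses of Theorem 1 hold. However, there is an interval $I$ with the following property. For every $s>0$ and all but countably many $x_0\in I$, SGD without momentum fails to converge to the global minimizer along every sequence of indices.*

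### 3.3 Genericity

**Theorem 4.** *(a) Let $n\ge2$ and let Assumption 2.1 hold. Suppose that $f$ has finitely many critical points other than its global minimizers, and that at each of them every Hessian eigenvalue has multiplicity at most $n-1$. Let $\mathcal P$ be the space of $n$-tuples of polynomials of degree less than $8d$ with sum zero, and fix $\vartheta\in(0,1]$. For almost every $p\in\mathcal P$, the family*
$$\tilde f_i=(1-\vartheta)f_i+\vartheta\big(f+Fe^{-\|x\|^2}p_i\big)$$
*is exciting.*

*(b) Let $f_i(x)=\mathcal L(x;\zeta_i)$, with $\mathcal L$ real analytic on $\mathbb R^d\times\mathbb R^{d'}$. Suppose that $\zeta\mapsto\langle\nabla_x\mathcal L(x;\zeta),q\rangle$ is nonconstant for all $x$ and all $q\ne0$. If $n\ge2d+1$, then $(f_i)$ is exciting for almost every data set $(\zeta_i)$.*

In (a), the $\tilde f_i$ have the same mean $f$, and they satisfy Assumption 2.1 when $p$ is small. Small $\vartheta$ gives an arbitrarily small perturbation of the original family. For $\vartheta=1$ and small $p$, any given spurious well is a trap. Thus both rows of the table in Section 1 occur on every such landscape that has a spurious well.

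Part (b) applies, for example, to robust regression with $\zeta=(u,y)$ and $\mathcal L=\log(1+(\langle u,x\rangle-y)^2)+\varrho\|x\|^2$, where $\varrho>0$. This model also satisfies Assumption 2.1.

## 4 Proof of the Linear Convergence

Throughout this section, $\beta\le1$ and $\gamma\le\frac12$.

### 4.1 Proof of Proposition 3.1

Let $(x',v')=\Phi_i(x,v)$ with $i$ uniform. Put $g=\nabla f_i(x+\nu\alpha hv)$ and $W=\langle v,\nabla f(x)\rangle$. Then $\|\mathbb Eg-\nabla f(x)\|\le h\|v\|$ and $\mathbb E\|g\|^2\le4(H+f^\star)$.

Write $\mathcal R$ for any term bounded by an absolute constant times $s(H+f^\star)$. Since $v'=\alpha v-hg$,
$$\tfrac12\mathbb E\|v'\|^2=\tfrac12\alpha^2\|v\|^2-\alpha hW+\mathcal R,\qquad \langle\mathbb Ev',\nabla f(x)\rangle=\alpha W-h\|\nabla f\|^2+\mathcal R .$$
By smoothness,
$$F(x')\le F(x)+h\langle v',\nabla f(x)\rangle+\tfrac s2\|v'\|^2,\qquad \langle v',\nabla f(x')\rangle\le\langle v',\nabla f(x)\rangle+h\|v'\|^2 .$$
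Using $1-\alpha^2\ge1-\alpha=\gamma h$, we obtain
$$PH\le H-\tfrac{\gamma h}2\|v\|^2+\mathcal R,\qquad PW\le W+h\big(\|v\|^2-\|\nabla f\|^2-\gamma W\big)+\mathcal R .$$
Add $\gamma/4$ times the second inequality to the first, and use $\gamma|W|\le\frac12(\|v\|^2+\|\nabla f\|^2)$. ∎

### 4.2 Steering a nearly volume-preserving chain

Let $m\ge2$. Normalize Lebesgue measure $|\cdot|$ on $\mathbb R^m$ so that the open ball $\mathbb B_r$ of radius $r$ about the origin has measure $r^m$. We use the Brunn–Minkowski inequality
$$|G+O|^{1/m}\ge|G|^{1/m}+|O|^{1/m}$$
for nonempty bounded sets, with $G$ Borel and $O$ open.

Let $\Psi_0,\Psi_1,\dots$ be i.i.d. random homeomorphisms of $\mathbb R^m$ taking finitely many values. Put $Qg=\mathbb E[g\circ\Psi_0]$, and assume that for some $\kappa\ge0$,
$$\int Qg\le(1+\kappa)\int g\qquad\text{for all Borel }g\ge0 .$$
Fix $\delta\in(0,1]$ and an open ball $K$ of radius at least $1$. Let $\mathcal U(w)=K\cap(w+\mathbb B_\delta)$ for $w\in K$, and $\mathcal U(w)=\{w\}$ otherwise. A *steering* from $w_0$ is a process
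$$y_j\in\mathcal U(w_j),\qquad w_{j+1}=\Psi_j(y_j),$$
where $y_j$ is a function of $\Psi_0,\dots,\Psi_{j-1}$.

For a Borel function $g$ with finitely many values, put $\mathcal Mg(w)=\min_{\mathcal U(w)}g$. Its sublevel sets in $K$ are open, so $\mathcal Mg$ is again Borel with finitely many values. From a given start there are finitely many histories at each time, so dynamic programming raises no question of measurability.

**Lemma 4.1 (Leaving a small set).** *Let $\mathcal A$ be a Borel set with $\mathcal A+\mathbb B_\delta\subset K$. Put $r=|\mathcal A|^{1/m}$, and suppose that $\kappa r\le\delta/2$. Let $\sigma=\min\{j:w_j\notin\mathcal A\}$. For every $w_0$ and every integer $J\ge1$, some steering satisfies*
$$\mathbb E[\sigma\wedge J]\le2m(1+r/\delta).$$

*Proof.* The minimum $T_j(w_0)$ of $\mathbb E[\sigma\wedge j]$ satisfies $T_0=0$ and $T_{j+1}=\mathbf 1_{\mathcal A}(1+\mathcal MQT_j)$. It is nondecreasing in $j$, so $T=T_J$ satisfies $T\le\mathbf 1_{\mathcal A}(1+\mathcal MQT)$.

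Put $\bar T=\max T$ and $\rho(t)=|\{T>t\}|^{1/m}+\delta$ for $t\ge0$. Then $\rho$ is nonincreasing, and $\delta\le\rho\le r+\delta$. For $0\le t<\bar T-1$, the set $\{T>t+1\}$ is nonempty and
$$\{QT>t\}\supset\{T>t+1\}+\mathbb B_\delta .$$
Hence $|\{QT>t\}|\ge\rho(t+1)^m$.

For $0\le u<\bar T-1$, Jensen's inequality gives $\int(QT-u)_+\le(1+\kappa)\int(T-u)_+$. Writing both sides as integrals over level sets,
$$\int_{u+1}^{\bar T}\rho^m\le(1+\kappa)\int_u^{\bar T}(\rho-\delta)^m\le\int_u^{\bar T}\Big(\rho^m-\frac\delta2\rho^{m-1}\Big).$$
The last step uses $(1+\kappa)(\rho-\delta)\le\rho-\delta/2$. Therefore
$$I(u):=\frac\delta2\int_u^{\bar T}\rho^{m-1}\le\rho(u)^m .$$
This also holds for the remaining $u\in[0,\bar T)$, because $\delta\le\rho$.

It follows that $-I'=\frac\delta2\rho^{m-1}\ge\frac\delta2I^{1-1/m}$ almost everywhere on $[0,\bar T)$. Thus $(I^{1/m})'\le-\delta/(2m)$, and integration gives $\delta\bar T/(2m)\le I(0)^{1/m}\le r+\delta$. ∎

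**Lemma 4.2 (Reaching a ball from most points).** *Let $S\subset K$ be an open ball and $\Omega\supset K$ a bounded Borel set. Let $p_j(w_0)$ be the minimum, over steerings, of the probability that $w_0,\dots,w_j$ all lie in $\Omega\setminus S$. Then*
$$\int_Kp_J\le\frac{C|\Omega|}{\delta}\Big(\frac1J+\kappa\Big),$$
*where $C$ depends only on $K$ and $S$.*

*Proof.* We have $p_0=\mathbf 1_{\Omega\setminus S}$ and $p_{j+1}=\mathbf 1_{\Omega\setminus S}\,\mathcal MQp_j\le p_j$. Fix $j$ and $t\in(0,1)$, and put
$$G=K\cap\{Qp_j\le t\},\qquad G'=K\cap\{p_{j+1}\le t\}.$$
The set $G'$ contains both $S$ and $K\cap(G+\mathbb B_\delta)$. We claim that
$$|G'|-|G|\ge c\delta\,|K\setminus G'|, \tag{4.1}$$
with $c=c(K,S)>0$.

If $|G|\le|S|/2$, the left side is at least $|S|/2$, and the claim follows. Otherwise let $\theta=\delta/\operatorname{diam}K$. By convexity, $G'\supset(1-\theta)G+\theta K$, so
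$$|G'|^{1/m}-|G|^{1/m}\ge\theta\big(|K|^{1/m}-|G|^{1/m}\big).$$
This gives (4.1), since $u\mapsto u^{1/m}$ is bi-Lipschitz on $[|S|/2,|K|]$.

Integrate (4.1) over $t$, and use $p_{j+1}\le Qp_j$ outside $K$. We obtain
$$c\delta\int_Kp_{j+1}\le\int(Qp_j-p_{j+1})\le\int p_j-\int p_{j+1}+\kappa|\Omega| .$$
Summing over $j<J$ and using $p_J\le p_{j+1}$ finishes the proof. ∎

### 4.3 Proof of Proposition 3.2

The algorithm cannot make the jumps $w_j\to y_j$. The following lemma, proved in Appendix B, lets it imitate them.

For $\mathbf i=(i_0,\dots,i_{N-1})$, write $\Phi_{\mathbf i}=\Phi_{i_{N-1}}\circ\dots\circ\Phi_{i_0}$. Let $\mathrm{KL}$ denote relative entropy with respect to the uniform law.

**Lemma 4.3 (Tracking).** *Let $(f_i)$ be exciting and satisfy Assumption 2.1, and let $\mathcal C\subset\{H>0\}$ be compact. There are $\tau\ge1$ and $r_0,C>0$ such that the following holds for all sufficiently small $\gamma$, with $N=\lceil\tau/h\rceil$. For every $y\in\mathcal C$ and $\|e\|\le r_0$, there are independent pairs of indices $(i_k,i_k')$, $0\le k<N$, such that each $i_k'$ is uniform and*
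$$\mathrm{KL}(i_k)\le C\|e\|^2,\qquad \mathbb E\|\Phi_{\mathbf i}(y+e)-\Phi_{\mathbf i'}(y)\|^2\le\tfrac14\|e\|^2+Ch^2 .$$

**Step 1: the sets and parameters.** Let $m=2d$, and choose the following sets in order:

- $\Omega_0=\{H\le E_0+1\}$;
- an open ball $K\supset\Omega_0+\mathbb B_1$;
- $\Omega=\{H\le E_1+1\}$, where $E_1=\sup_KH$;
- an open ball $S\subset\{H<\epsilon/4\}$.

Apply Lemma 4.3 to $\mathcal C=\Omega\cap\{H\ge\epsilon/2\}$. Decrease $r_0$ so that moving a point of $\Omega$ by at most $r_0$ changes $H$ by at most $\epsilon/4$.

Let $\Psi_j$ be the composition of $N$ steps with uniform indices. By (2.3), we may take $\kappa=\alpha^{-2dN}-1\le C\gamma$. Put
$$\delta=\Lambda^2\gamma,\qquad J=\lceil\Lambda/\delta\rceil .$$
Here $\Lambda\ge1$ is a large constant to be fixed in Step 3, and $\gamma$ is so small that $\delta\le\min(1/\Lambda,r_0)$. Note that $h\le\gamma\le\delta$. The constants $C$ below do not depend on $\Lambda$.

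**Step 2: confinement.** Let $\phi_E=(H-E)_+^2$ for $E\in\{E_0,E_1\}$. On compact sets, $PH-H\le Cs$ and $|H\circ\Phi_i-H|\le Ch$. Since $(t+u)_+^2\le t_+^2+2t_+u+u^2$, we get $P\phi_E\le\phi_E+Cs$ there.

By (2.2), any $N$ steps starting in $\Omega$ stay in a fixed compact set. Hence
$$Q\phi_E\le\phi_E+Ch\quad\text{on }\Omega. \tag{4.2}$$

The function $\phi_{E_1}$ vanishes on $K$, so jumps do not change it. It exceeds $1$ outside $\Omega$. By optional stopping, every steering from $w_0=z$ satisfies
$$\mathbb P(w_j\notin\Omega\text{ for some }j\le2J)\le ChJ\le C/\Lambda. \tag{4.3}$$

**Step 3: a successful steering.** Let $\mathcal A=\Omega_0\cap\{p_J>\frac18\}$. Lemma 4.2 gives $|\mathcal A|\le C/\Lambda$. For large $\Lambda$, Lemma 4.1 therefore provides a steering from $z$ with
$$\delta\,\mathbb E[\sigma\wedge J]\le C\Lambda^{-1/m}.$$
In particular, $\mathbb P(\sigma\ge J)\le C/\Lambda$.

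Each jump changes $\phi_{E_0}$ by at most $C\delta$, and $\phi_{E_0}(z)=0$. Together with (4.2), this gives
$$\mathbb P(w_{\sigma\wedge J}\notin\Omega_0)\le\mathbb E\phi_{E_0}(w_{\sigma\wedge J})\le C\delta\,\mathbb E[\sigma\wedge J]\le C\Lambda^{-1/m}.$$

Outside these two events, we have $\sigma<J$ and $p_J(w_\sigma)\le\frac18$. At time $\sigma$, switch to a steering that attains $p_J(w_\sigma)$. With conditional probability at least $\frac78$, the chain then enters $S$ or leaves $\Omega$ within $J$ more steps.

Using (4.3), we can now fix $\Lambda$ so that the event
$$\mathcal S=\{w_j\in\Omega\text{ for all }j\le2J,\text{ and }w_{j^*}\in S\text{ for some }j^*\le2J\}$$
has probability at least $\frac34$.

**Step 4: following the steered chain.** We construct indices for the algorithm, started at $z_0=z$, jointly with the steered chain. Put $e_j=z_{jN}-y_j$. Let $\iota$ be the first $j$ such that $y_j\notin\mathcal C$, or $\|e_j\|>r_0$, or $j=2J$.

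For $j<\iota$, draw $(\mathbf i,\mathbf i')$ from Lemma 4.3 with $(y,e)=(y_j,e_j)$. Run the algorithm with $\mathbf i$, and set $\Psi_j=\Phi_{\mathbf i'}$. For $j\ge\iota$, use fresh uniform indices for both chains. Call the resulting law $\mathbb Q$. Given the past, $\mathbf i'$ is uniform, so $\mathbb Q(\mathcal S)\ge\frac34$.

We have $\|e_0\|\le\delta$ and $\|e_{j+1}\|^2\le2\|z_{(j+1)N}-w_{j+1}\|^2+2\delta^2$. Thus $D_j=\mathbb E_{\mathbb Q}[\|e_j\|^2\mathbf 1_{j\le\iota}]$ satisfies $D_{j+1}\le\frac12D_j+C\delta^2$, and so
$$D_j\le C\delta^2\quad\text{for all }j. \tag{4.4}$$
By Chebyshev's inequality and a union bound, $\mathbb Q(\|e_\iota\|>r_0)\le CJ\delta^2\le C\Lambda^3\gamma$. This is at most $\frac14$ for small $\gamma$.

Suppose that $\mathcal S$ occurs and $\|e_\iota\|\le r_0$. Then $y_j\in\Omega$ for all $j\le2J$, and $H(y_{j^*})<\epsilon/2$. Hence $\iota\le j^*$ and $H(y_\iota)<\epsilon/2$, which gives $H(z_{\iota N})\le\epsilon$. The event
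$$\mathcal E=\{H(z_k)\le\epsilon\text{ for some }k\le2JN\}$$
therefore has $\mathbb Q(\mathcal E)\ge\frac12$. Also, $2JN\le C/(\gamma h)=C/(1-\alpha)$.

**Step 5: back to uniform sampling.** Consider an index of the algorithm in block $j$. Given all earlier indices of both chains, its law has relative entropy at most $C\|e_j\|^2\mathbf 1_{j<\iota}$. The chain rule, the convexity of relative entropy and (4.4) give
$$\mathrm{KL}(i_0,\dots,i_{2JN-1})\le CJN\delta^2\le C\Lambda^3/\beta .$$
The event $\mathcal E$ depends only on these indices. By the data processing inequality,
$$\mathbb Q(\mathcal E)\log\frac1{\mathbb P_z(\mathcal E)}\le C\Lambda^3/\beta+\log2 .$$
Since $\mathbb Q(\mathcal E)\ge\frac12$, $\beta\le1$ and $\Lambda$ is fixed, the proposition follows. ∎

### 4.4 Proof of Theorems 1 and 2

Put
$$A=16C_0/\mu,\qquad \beta_0=\min(1,1/A),\qquad E_0=\max(4b,Af^\star),\qquad \lambda_0=\mu(1-\alpha)/20 .$$
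For Theorems 1 and 2(b), let $\eta=A\beta f^\star$. For Theorem 2(a), let $\eta=a=\min(\epsilon,b)$. In both cases put $\mathcal B=\{a\le H\le E_0\}$.

**Drift.** We claim that
$$PV\le(1-\lambda_0)V+C_1\lambda_0\mathbf 1_{\mathcal B}\quad\text{on }\{H\ge\eta\}. \tag{4.5}$$
On $\mathcal B$ this follows from Proposition 3.1, since $s\le1-\alpha$.

At any other point of $\{H\ge\eta\}$, either $H>E_0$, or $\eta\le H<a$ and Assumption 2.2 is in force. In the first case, $\|v\|^2+\|\nabla f\|^2\ge2\mu(H-b)\ge\frac32\mu H$. In the second, this sum is at least $2\mu H$. In both cases $H\ge A\beta f^\star$, so $C_0s(H+f^\star)\le(1-\alpha)\mu H/8$. Hence
$$PV\le V-(1-\alpha)\mu H/16\le(1-\lambda_0)V .$$

**Visits to $\mathcal B$.** Let $\sigma$ now be the first $k$ with $H(z_k)<\eta$, and let $\mathcal N=\#\{k<\sigma:z_k\in\mathcal B\}$. By (4.5), $V(z_k)$ is a supermartingale until time $\sigma$ or the first visit to $\mathcal B$. Thus
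$$\mathbb P_z(\mathcal N\ge1)\le\frac{4V(z)}{3a}. \tag{4.6}$$
This is less than $\frac12$ when $H(z)\le a/4$.

Apply Proposition 3.2 with target level $a/4$, and put $k_0=\lceil C/(1-\alpha)\rceil$. For $z\in\mathcal B$, it gives $\mathbb P_z(\mathcal N\le k_0)\ge\frac12e^{-C/\beta}$. The strong Markov property at visits number $1,k_0+1,2k_0+1,\dots$ then yields, for every $z$,
$$\mathbb E_z\mathcal N\le2k_0e^{C/\beta}\,\mathbb P_z(\mathcal N\ge1).$$

**Contraction.** Define $\tilde V(z)=V(z)+C_1\lambda_0\mathbb E_z\mathcal N$. Since $\lambda_0k_0\le C$, we have $V\le\tilde V\le\Gamma V$ with $\Gamma=e^{C_2/\beta}$. On $\{H\ge\eta\}$, the Markov property and (4.5) give
$$P\tilde V\le\tilde V-\lambda_0V\le(1-\lambda_0/\Gamma)\tilde V .$$
Hence $u_k=\mathbb E[V(z_k)\mathbf 1_{k<\sigma}]$ satisfies $u_k\le\Gamma V(z_0)e^{-\lambda_0k/\Gamma}$.

To remove the prefactor $\Gamma$, note that (4.5) and (4.6) also give $u_{k+1}\le(1-\lambda_0)u_k+C\lambda_0V(z_0)$. Thus $u_k\le CV(z_0)$. Take the geometric mean of the two bounds, with weights $\beta$ and $1-\beta$. Since $\Gamma^\beta=e^{C_2}$, $\beta\lambda_0=\mu s/20$ and $V(z_0)=F(x_0)$, we obtain
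$$u_k\le CF(x_0)\exp\Big(-\frac{\mu s}{20}e^{-C_2/\beta}k\Big)\le CF(x_0)e^{-\lambda_{s,\alpha}k}$$
with $B=C_2+\log(20/\mu)$.

Theorem 2 follows from $\min_{j\le k}F(x_j)\le\eta+\frac43V(z_k)\mathbf 1_{k<\sigma}$. In Theorem 1 we have $\eta=0$ and $\sigma=\infty$, so $\mathbb Ef(x_k)\le\frac43u_k$.

**Almost sure convergence.** In the setting of Theorem 1, $\mathcal N<\infty$ almost surely. For each $j$, consider $(1-\lambda_0)^{-k}V(z_k)$ for $k\ge j$, stopped at the first visit to $\mathcal B$ at or after time $j$. This is a nonnegative supermartingale, so it is almost surely bounded.

Almost surely, the process is never stopped for some $j$. Hence $H(z_k)=O((1-\lambda_0)^k)$. The steps $h\|v_k\|$ are then summable, and $x_k$ converges to a zero of $f$. ∎

## 5 Lower Bounds on the Escape Time

We use repeatedly that $\overline U$ is compact, that $F<\ell$ on $U$, and that $F=\ell$ on $\partial U$.

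### 5.1 Proof of Theorem 3(a)

By compactness there is $\epsilon>0$ such that $F(x_0)<\ell-4\epsilon$ and
$$\|v\|^2+\|\nabla f(x)\|^2\ge\epsilon\quad\text{whenever }x\in\overline U\text{ and }H\ge\ell-4\epsilon .$$
Let $\sigma$ be the first $k$ with $H(z_k)\ge\ell-\epsilon$. Take $\beta\le1$ and $\gamma$ small. By (2.2), the steps are then so short that $x_k\in U$ and $H(z_k)\le\ell$ for all $k\le\sigma$. Also, $|V-H|\le\epsilon$ on $\{H\le\ell\}$.

For $\theta\in(0,1]$, put $\psi=\exp(\theta(V-\ell+3\epsilon)/\beta)$. On $\{H\le\ell\}$, one step changes $V$ by at most $Ch$. Hoeffding's lemma, Proposition 3.1 and the identities $(1-\alpha)/\beta=s/\beta^2=\gamma^2$ give
$$P\psi\le\psi\exp\Big(\theta\gamma^2\Big[-\tfrac18\big(\|v\|^2+\|\nabla f\|^2\big)+C\beta+C\theta\Big]\Big).$$
Fix $\theta$ with $C\theta\le\epsilon/16$, and let $\beta\le\theta$.

Before time $\sigma$, either $H\ge\ell-4\epsilon$ and the bracket is nonpositive, or $\psi\le1$. In both cases $P\psi\le\psi+C\gamma^2$. Since $\psi(z_0)\le1$ and $\psi(z_\sigma)\ge e^{\theta\epsilon/\beta}$,
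$$\mathbb P(\sigma\le k)\le(1+Cks/\beta^2)\,e^{-\theta\epsilon/\beta}.$$
For small enough $c$, this is at most $\frac12$ whenever $\beta\le c$ and $ks\le e^{c/\beta}$. ∎

### 5.2 Proof of Theorem 3(b)

Choose $\epsilon>0$ such that $F(x_0)\le\ell-\epsilon$ and $\langle\nabla f_i,\nabla f\rangle\ge\epsilon$ on $\overline U\cap\{F\ge\ell-2\epsilon\}$ for all $i$. Let $U'=U\cap\{F\le\ell-\epsilon\}$, which is compact. Let $G$ bound all the $\|\nabla f_i\|$ on $\overline U$.

Let $g_k$ be the gradient used in step $k$. The standard auxiliary sequence [GFJ15]
$$\hat x_k=x_k+\frac{\alpha}{1-\alpha}(x_k-x_{k-1})$$
satisfies $\hat x_{k+1}=\hat x_k-\beta g_k$. Note that $\beta\le\beta/(1-\alpha)=\gamma^{-2}$.

For large $\gamma$, we show by induction that $\hat x_k\in U'$ and $\|x_k-x_{k-1}\|\le\beta G$. Both hold at $k=0$. If they hold at $k$, then $x_k$ and the point where $g_k$ is evaluated lie within $G/\gamma^2$ of $\hat x_k$, and hence in $U$. Consequently $\|g_k\|\le G$, $\hat x_{k+1}\in U$, and
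$$\|x_{k+1}-x_k\|\le\alpha\beta G+sG=\beta G .$$

If $F(\hat x_k)<\ell-2\epsilon$, then $F(\hat x_{k+1})\le\ell-\epsilon$ because the step is short. Otherwise,
$$F(\hat x_{k+1})\le F(\hat x_k)-\beta\big(\epsilon-G^2/\gamma^2\big)+\tfrac12\beta^2G^2\le F(\hat x_k).$$
This completes the induction and shows that $x_k\in U$ for all $k$. ∎

### 5.3 Proof of Proposition 3.4

The $f_\pm$ are nonnegative and have bounded second derivatives. We have $f\ge x^2$, $f(0)=0$, $f''(0)=20$, and $f''\to2$ at infinity. Thus Assumptions 2.1 and 2.2 hold. The family is exciting because $\Sigma(x)=4\varepsilon^2x^2$.

With $u=x^2$, we have $f'(x)=2x\big(1-9(u-1)e^{-u}\big)$. Since $9e^{-2}>1>18e^{-3}$, there is a critical point $x^\bullet=\sqrt u$ with $u\in(2,3)$. At this point,
$$f''(x^\bullet)=\frac{4u(u-2)}{u-1}\in(0,6).$$
Choose $I=[x^\bullet-r,x^\bullet+r]\subset(0,\infty)$ and $c>0$ such that $c\le f_\pm''\le7$ on $I$ for all small $\varepsilon$.

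If $s\le\frac17$ and $x\in I$, then
$$|x-sf_\pm'(x)-x^\bullet|\le(1-cs)r+2s\varepsilon x^\bullet\le r,$$
provided $2\varepsilon x^\bullet\le cr$. So SGD never leaves $I$.

If $s>\frac17$, then $|1-sf_\pm''(0)|>1$, so the origin repels under both update maps. A trajectory can then converge to $0$ only by hitting it exactly. Both maps are analytic and nonconstant, so only countably many initial points allow this. ∎

## 6 Conclusion

For the actual sampling noise, two combinations of the hyperparameters play different roles. The friction $(1-\alpha)/\sqrt s$ decides whether barriers can be crossed. The effective learning rate $s/(1-\alpha)$ decides how long crossing takes. When the friction is small, a bound of the form sought in [Shi21] holds at all times: for the last iterate under interpolation, and for the best iterate otherwise. When the friction is large, no such bound holds in general.

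Our constants depend on the problem and may grow very quickly with the dimension. We have not identified the optimal $B$ or the critical friction. The excitation condition fails when all the $f_i$ share an exact symmetry, such as a permutation of hidden neurons, and it would be useful to know what survives for random initializations in that case. Sampling without replacement is another natural direction.

## Appendix A. Technical Details for Section 3

### A.1 Proof of Theorem 4(a)

Let $\chi=Fe^{-\|x\|^2}$, and let $\Sigma$ be the covariance of the new family. Its noise vectors are
$$\xi_i=\nabla\tilde f_i-\nabla f=(1-\vartheta)(\nabla f_i-\nabla f)+\vartheta\nabla(\chi p_i).$$
The equation $\Sigma q=0$ means that $q$ is orthogonal to all of them. The polynomials $p_1,\dots,p_{n-1}$ are free.

Given at most $4d$ distinct points $x^j$ with $\chi(x^j)>0$, consider the polynomials
$$\langle w,x-x^j\rangle\prod_{l\ne j}\|x-x^l\|^2,\qquad w\in\mathbb R^d .$$
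They have degree less than $8d$. They show that the affine map $p\mapsto(\xi_i(x^j))_{i<n,\,j}$ is onto.

*Constant solutions.* Let $x(t)$ rest at a critical point with $F>0$. For almost every $p$, the projections of $\xi_1,\dots,\xi_{n-1}$ span each eigenspace of the Hessian there.

Decompose $q=\sum_\lambda q_\lambda$ along the eigenspaces. Differentiating $\Sigma q\equiv0$ an even number of times gives $\sum_\lambda\lambda^l\,\Sigma q_\lambda=0$ for all $l\ge0$. Hence $\Sigma q_\lambda=0$, and so $q_\lambda=0$, for each $\lambda$. There are only finitely many such critical points.

*Nonconstant solutions.* Such a solution cannot stay in the bounded set $\{F=0\}$ for all $t\ge0$, because $\ddot x=0$ there. By uniqueness, neither $\dot x$ nor a nonzero solution $q$ vanishes on an interval. So there are rational times $t_1,\dots,t_{4d}>0$ such that
$$\text{the points }x(t_j)\text{ are distinct},\qquad \chi(x(t_j))>0,\qquad q(t_j)\ne0. \tag{A.1}$$

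Fix these times, and normalize $(q,\dot q)(0)$ to be a unit vector. The initial data satisfying (A.1) form an open set $\mathcal O\subset\mathbb R^{2d}\times S^{2d-1}$, which has dimension $4d-1$. The equations for $x$ and $q$ do not involve $p$.

Consider the map $\mathcal O\times\mathcal P\to\mathbb R^{4d}$ with components $\langle\xi_1(x(t_j)),q(t_j)\rangle$. It is $C^1$, and its derivative in $p$ is onto. Its zero set is therefore a $C^1$ manifold of dimension $\dim\mathcal P-1$, whose projection to $\mathcal P$ is a null set. A countable union over the rational times completes the proof. ∎

### A.2 Proof of Theorem 4(b)

We use a dimension count in the manner of Sontag [Son02]. Put
$$\phi(x,q,c;\zeta)=\langle\nabla_x\mathcal L(x;\zeta),q\rangle-c .$$
If $\Sigma(x)$ is singular, then $\phi(x,q,c;\zeta_i)=0$ for all $i$, for some unit vector $q$ and some real $c$. The triple $(x,q,c)$ ranges over a manifold of dimension $2d$.

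As a function of $\zeta$, $\phi$ is analytic and not identically zero. So at each $\zeta_i$ there is a multi-index $\omega_i$ with
$$\partial_\zeta^{\omega_i}\phi=0,\qquad \nabla_\zeta\partial_\zeta^{\omega_i}\phi\ne0 .$$
For fixed $(\omega_i)$, these conditions define a manifold of dimension $2d+nd'-n<nd'$. Its projection to the space of data sets is null. Taking a countable union over $(\omega_i)$, almost every data set has $\Sigma(x)\succ0$ for all $x$. ∎

## Appendix B. Technical Details for Section 4

We prove Lemma 4.3. Put
$$X(x,v)=(v,-\nabla f(x)),\qquad Y_i(x,v)=(0,\nabla f(x)-\nabla f_i(x)),$$
so that $\sum_iY_i=0$. Since $h\le\gamma$ and $f_i\in C^3$,
$$\Phi_i=\mathrm{id}+h(X+Y_i+\gamma R_i),$$
where $R_i$ and its derivative are bounded on compact sets, uniformly in the hyperparameters.

### B.1 The Gramian

Let $\varphi_t$ be the flow of $X$. For $y\in\mathcal C$, define $M(t)=D\varphi_t(y)$ and
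$$u_i(t)=M(t)^{-1}Y_i(\varphi_ty),\qquad \mathcal G_\tau(y)=\int_0^\tau\frac1n\sum_iu_i(t)u_i(t)^\top\,dt .$$
For $w\in\mathbb R^{2d}$, the vector $M(t)^{-\top}w$ solves the adjoint linearized equation. It therefore has the form $(-\dot q,q)$ with $\ddot q=-\nabla^2f(x(t))q$, where $x(t)$ is the position component of $\varphi_ty$. Consequently,
$$w^\top\mathcal G_\tau(y)w=\int_0^\tau q(t)^\top\Sigma(x(t))\,q(t)\,dt .$$

The kernels of $\mathcal G_\tau(y)$ decrease with $\tau$. By excitation their intersection is trivial, so $\mathcal G_\tau(y)\succ0$ for some $\tau$. Continuity and compactness give a single $\tau\ge1$ with $\mathcal G_\tau\succeq cI$ on $\mathcal C$.

### B.2 The coupling

Let $t_k=kh$. For small $h$, the Riemann sum
$$\mathcal G=\frac hn\sum_{k<N}\sum_iu_i(t_k)u_i(t_k)^\top$$
has a uniformly bounded inverse. Put $\theta_{k,i}=-u_i(t_k)^\top\mathcal G^{-1}e$. Then
$$\sum_i\theta_{k,i}=0,\qquad|\theta_{k,i}|\le C\|e\|,\qquad\frac hn\sum_{k<N}\sum_i\theta_{k,i}u_i(t_k)=-e. \tag{B.1}$$

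For small $r_0\le1$, let $i_k$ have the law $(1+\theta_{k,i})/n$. Couple it maximally with a uniform index $i_k'$, independently for different $k$. Then
$$\mathrm{KL}(i_k)\le\frac1n\sum_i\theta_{k,i}^2\le C\|e\|^2,\qquad \mathbb P(i_k\ne i_k')\le C\|e\| .$$

### B.3 The error

Let $z^k$ be the trajectory from $y+e$ driven by $\mathbf i$, and let $y^k$ be the trajectory from $y$ driven by $\mathbf i'$. Put
$$\Delta_k=z^k-y^k,\qquad \bar y^k=\varphi_{t_k}y,\qquad \bar e=\|e\|+h .$$
By (2.2), all these trajectories stay in a fixed ball for $k\le N$.

The martingale $h\sum_{l<k}Y_{i_l'}(y^l)$ has increments $O(h)$, so its $L^4$ norm is $O(\sqrt h)$. Gronwall's inequality gives
$$\|y^k-\bar y^k\|_{L^4}\le C(\sqrt h+\gamma)\le C\sqrt\gamma. \tag{B.2}$$

Next, $\|\Delta_{k+1}\|\le(1+Ch)\|\Delta_k\|+Ch\mathbf 1_{i_k\ne i_k'}$. The number of mismatches is a sum of independent Bernoulli variables with total mean at most $C\|e\|/h$. Its $L^4$ norm is therefore at most $C(1+\|e\|/h)$, and
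$$\|\Delta_k\|_{L^4}\le C\bar e. \tag{B.3}$$

Now consider the difference $(Y_{i_k}+\gamma R_{i_k})(z^k)-(Y_{i_k'}+\gamma R_{i_k'})(y^k)$. Its conditional mean given the past is
$$\frac1n\sum_i\theta_{k,i}Y_i(z^k)+O\big(\gamma(\|e\|+\|\Delta_k\|)\big).$$
Let $\xi_k$ be the difference minus this mean. Then $\mathbb E\|\xi_k\|^2\le C(\mathbb E\|\Delta_k\|^2+\|e\|)\le C\bar e$. Taylor expansion gives
$$\Delta_{k+1}=\big(I+hDX(\bar y^k)\big)\Delta_k+\frac hn\sum_i\theta_{k,i}Y_i(\bar y^k)+h\xi_k+h\omega_k,$$
where
$$\|\omega_k\|\le C\big(\|e\|+\|\Delta_k\|\big)\big(\|\Delta_k\|+\|y^k-\bar y^k\|+\gamma\big).$$
By (B.2) and (B.3), $\|\omega_k\|_{L^2}\le C\bar e(\|e\|+\sqrt\gamma)$.

Multiply the recursion by
$$M(t_{k+1})^{-1}=M(t_k)^{-1}\big(I-hDX(\bar y^k)\big)+O(h^2)$$
and sum over $k<N$. By (B.1), the control terms cancel $\Delta_0=e$. What remains is
$$M(t_N)^{-1}\Delta_N=h\sum_{k<N}M(t_{k+1})^{-1}\xi_k+\omega,\qquad\|\omega\|_{L^2}\le C\bar e(\|e\|+\sqrt\gamma).$$
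The $\xi_k$ are martingale differences and $M$ is deterministic. Hence
$$\mathbb E\|\Delta_N\|^2\le Ch\bar e+C\bar e^2(\|e\|^2+\gamma).$$
By Young's inequality, the first term is at most $\frac18\|e\|^2+Ch^2$. The second obeys the same bound once $r_0$ and $\gamma$ are small. ∎
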